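# Agnostic Learning from Data Streams with Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical risk minimization learns a class of VC dimension $d$ from $N$ samples with excess risk $O(\sqrt{d/N})$, but it stores all the samples. We determine how much memory is needed to keep this rate when the samples arrive as an i.i.d. stream and no assumption is made on the labels. For every fixed $d\ge2$, the answer is $N^{1-1/d}$, up to logarithmic factors. More generally, a stream of length $N$ and a memory of size $S\ge N^{1/d}$ are worth $\min\{N,SN^{1/d}\}$ stored samples. Our algorithm minimizes a weighted empirical risk in which fresh samples compare distant hypotheses and stored samples compare close ones. It needs polynomially less memory than the best coresets. The matching lower bound holds for all one-pass learners, including randomized and improper ones.

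## 1 Introduction

The VC dimension characterizes the number of samples needed for binary classification. The learners behind this characterization have access to the whole dataset. A device that reads a data stream may only be able to retain a small part of it.

The question of how much memory is needed to learn a VC class goes back to Haussler (1988) and Floyd (1989). When some hypothesis fits the labels exactly, boosting gives near-optimal sample size with polylogarithmic memory (Schapire, 1990). In the agnostic case, the best general method we know maintains a weighted subsample that approximates the risk of every hypothesis. It needs about $N^{1-1/(d+1)}$ stored samples to keep the rate $N^{-1/2}$. To our knowledge, the optimal exponent was unknown for every $d\ge2$.

Our question is motivated by the analysis of federated learning for data streams by Marfoq et al. (2023). They view a learner with limited memory as minimizing a weighted empirical risk, whose accuracy is governed by an effective sample size. They then balance two kinds of samples: *historical* ones, which are stored and reused, and *fresh* ones, which are seen once. Their optimization guarantee relies on convexity, and one set of weights serves all hypotheses. Our algorithm also uses both kinds of samples, and attains the optimal memory for general VC classes with weights that depend on the pair of hypotheses being compared.

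**Our contributions.** We give a proper one-pass learner with the optimal excess risk $O(\sqrt{d/N})$ and memory $O_d(N^{1-1/d}\log^6N)$. We prove that no learner improves this exponent. We also determine, up to logarithmic factors, the minimax excess risk for every memory size $S\ge N^{1/d}$. When the distribution of the features is known, we determine it down to polylogarithmic memory.

**Paper outline.** Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 presents the algorithm, its guarantees, and the lower bound. Section 5 treats the case of a known feature distribution, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

The usual way to summarize a sample for a VC class is an $\epsilon$-approximation, that is, a subsample on which every risk is accurate to $\epsilon$. Discrepancy theory gives $\epsilon$-approximations of size about $\epsilon^{-2d/(d+1)}$ (Matoušek et al., 1993), and this exponent is optimal (see Matoušek, 1999). They can be maintained in a stream with logarithmic overhead (Bagchi et al., 2007; Agarwal et al., 2013). Our learner uses less memory because it never holds estimates of all the risks at once.

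Memory–sample trade-offs have been established for finding a biased coordinate (Shamir, 2014), detecting correlations (Dagan and Shamir, 2018), high-dimensional prediction (Brown et al., 2022), and learning parities and related problems (Steinhardt et al., 2016; Raz, 2016; Garg et al., 2018). For $k$-bit parities with label bias $\gamma$, Garg et al. (2021) show that $\Omega(k^2/\gamma)$ bits or exponentially many samples are needed. A recent preprint (arXiv:2612.49123) announces the optimal bound for that problem; we have not compared its proof with ours. Parities cannot answer our question, since a parity class of fixed VC dimension $d$ is learned with $2^d$ counters. Kane et al. (2019) do consider fixed VC dimension, but they measure communication between parties whose samples are split adversarially.

Several of our tools are borrowed. The algorithm uses chaining (Dudley, 1978) and the packing bound of Haussler (1995). It allocates samples across scales as multilevel Monte Carlo does (Heinrich, 2001), and its schedule is in the spirit of space-efficient parallel tree evaluation (Blumofe and Leiserson, 1998). Hyperplanes over finite fields are a familiar extremal VC class (see Alon et al., 2016). Truncating the likelihood of a memory state follows Raz (2016) and Garg et al. (2018). Lemma A.2 adapts Maurey's sampling argument, as used for restricted isometries by Rudelson and Vershynin (2008) and Haviv and Regev (2016).

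## 3 Problem Formulation

Let $\mathcal H$ be a class of classifiers $h:\mathcal X\to\{\pm1\}$ of VC dimension at most $d$, where $d\ge2$. We take $\mathcal H$ countable to avoid measurability issues. Samples $z_t=(x_t,y_t)$, $t=1,\dots,N$, are drawn i.i.d. from an unknown distribution $\mathcal P$. The loss is $\ell(h;z)=\mathbb 1\{h(x)\ne y\}$, and the risk is $\mathcal L(h)=\mathbb E\,\ell(h;z)$.

A *learner with memory $S$* keeps at most $S$ cells between consecutive arrivals. Each cell holds one bit or one sample. Its new state is an arbitrary function of the time, the previous state, the new sample, and an independent read-only random seed, except that it can only store samples it currently holds. It outputs a classifier $\hat h$ determined by the final state and the seed. The learner knows $N$ and $\mathcal H$, and it is *proper* if $\hat h\in\mathcal H$. As in the branching-program model, computation within a step is free.

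We study the minimax excess risk
$$
\epsilon^*_d(N,S)\triangleq\sup_{\mathcal H}\ \inf_{\text{learners with memory }S}\ \sup_{\mathcal P}\ \Big(\mathbb E\,\mathcal L(\hat h)-\inf_{h\in\mathcal H}\mathcal L(h)\Big).
$$

The symbols $C,c$ denote positive absolute constants, and $C_d,c_d$ denote positive constants depending only on $d$. Their values may change between occurrences. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $C_d(\log N)^{C_d}$. Throughout, $N$ exceeds a threshold that depends only on $d$.

## 4 An Agnostic Learning Algorithm for Data Streams

Suppose we aim for the accuracy $n^{-1/2}$ that $n$ stored samples would give. Two hypotheses that disagree with probability $\delta$ can be compared to this accuracy with about $\delta n$ samples. There are about $\delta^{-d}$ such comparisons at scale $\delta$. With historical samples, all of them can share one buffer of size $\delta n$. With fresh samples, each occupies one counter for $\delta n$ steps, so $\delta^{1-d}n/N$ counters suffice. The two costs meet at $\delta=N^{-1/d}$. Algorithm 1 uses fresh samples above this scale and historical samples below it.

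---

**Algorithm 1: Learning from historical and fresh samples**

*Input:* a parameter $K\in[N^{1/d},N^{1-1/d}]$. Set
$$
n=KN^{1/d},\qquad J=\Big\lceil\frac{\log_2N}{d}\Big\rceil,\qquad m=\lceil dK\log N\rceil,\qquad m_j=\Big\lceil\frac{n\,j^4\,2^{-j}}{100}\Big\rceil .
$$

1. Store the first $m$ samples, which we call historical. Let $\hat\rho(h,h')$ be the fraction of them on which $h$ and $h'$ disagree.
2. For $j=0,\dots,J$, let $\mathcal H_j$ be a maximal subset of $\mathcal H$ whose pairwise $\hat\rho$-distances exceed $2^{-j}$. Form a tree with level $j$ equal to $\mathcal H_j$, giving each node at level $j\ge1$ a parent within distance $2^{-(j-1)}$. Assign each $h\in\mathcal H$ to a node at level $J$ within distance $2^{-J}$. Make all choices by a fixed rule.
3. List the non-root nodes in depth-first post-order, and give cost $m_j$ to each node at level $j$. Cut the list greedily into consecutive segments of total cost at most $N/2$.
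4. Run one thread per segment on the remaining, fresh, samples. Each thread goes through its nodes in order and gives each node at level $j$ its next block of $m_j$ samples. All threads read the same stream.
5. Return a minimizer over $\mathcal H$ of the estimate (1) below.

---

For large $N$ we have $m\le N/2$. Also $m_j\le N/4$, because $n\le N$ and $j^42^{-j}\le21$. Steps 3 and 4 are therefore well defined.

The set $\mathcal H_0$ has a single element $h_0$. Each $h\in\mathcal H$ determines a path $h_0,h_1,\dots,h_J$ in the tree, and we put $h_{J+1}=h$. Define
$$
\hat{\mathcal L}(h)\triangleq\sum_{j=1}^{J+1}\hat\Delta_j(h),\qquad
\hat\Delta_j(h)\triangleq\sum_{t=1}^N\lambda_j^{(t)}(h)\big[\ell(h_j;z_t)-\ell(h_{j-1};z_t)\big]. \tag{1}
$$
For $j\le J$, the weights $\lambda_j(h)$ are the uniform distribution on the block of the node $h_j$. For $j=J+1$, they are the uniform distribution on the historical samples. The effective sample size $\|\lambda_j(h)\|_2^{-2}$ of Marfoq et al. (2023) is thus $m_j$ or $m$, according to the scale. The algorithm rounds each $\hat\Delta_j(h)$ to a multiple of $1/N$ before summing.

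### 4.1 General Analysis

The differences $\mathcal L(h_j)-\mathcal L(h_{j-1})$ sum to $\mathcal L(h)-\mathcal L(h_0)$. A minimizer $\hat h$ of (1) therefore satisfies
$$
\mathcal L(\hat h)-\inf_{\mathcal H}\mathcal L\ \le\ 2\underbrace{\sum_{j=1}^Je_j}_{\triangleq\,\epsilon_{\rm fresh}}+2\underbrace{e_{J+1}}_{\triangleq\,\epsilon_{\rm hist}}+\frac{2(J+1)}N, \tag{2}
$$
where $e_j\triangleq\sup_h|\hat\Delta_j(h)-\mathcal L(h_j)+\mathcal L(h_{j-1})|$. We first bound these errors (Theorem 4.1), and then the memory needed to find $\hat h$ (Theorem 4.2). Together with the lower bound (Theorem 4.3), they give the minimax risk (Theorem 4.5).

### 4.2 Bounding the Generalization Error

Theorem 4.1 (proof in Appendix A.2) gives Algorithm 1 the guarantee of empirical risk minimization on $n$ samples.

**Theorem 4.1.** *For every $\mathcal H$ and $\mathcal P$, the output of Algorithm 1 satisfies*
$$
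\mathbb E\,\mathcal L(\hat h)-\inf_{\mathcal H}\mathcal L\le C\sqrt{\frac{d}{KN^{1/d}}}.
$$

For $K=N^{1-1/d}$ this is the optimal rate $C\sqrt{d/N}$, with no logarithmic loss.

### 4.3 Bounding the Memory

The tree may have order $N$ nodes, so their estimates cannot all be stored. Theorem 4.2 (proof in Appendix A.3) shows that a few registers per thread suffice.

**Theorem 4.2.** *Algorithm 1 can be implemented in one pass with $\lceil dK\log N\rceil$ stored samples and at most $C_dK\log^6N$ bits.*

### 4.4 Bounding the Error from Below

**Theorem 4.3.** *There is a countable class $\mathcal G_d$ of VC dimension at most $d$ with the following property. For every $1\le S\le N$ and every learner with memory $S$, there is a distribution under which*
$$
\mathbb E\,\mathcal L(\hat h)-\inf_{\mathcal G_d}\mathcal L\ \ge\ \frac{c_d}{\log^4N}\min\Big\{(SN^{1/d})^{-1/2},\ (SN)^{-1/(d+1)}\Big\}.
$$
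*This holds even if the learner knows the distribution of $x$.*

The first term attains the minimum exactly when $S\ge N^{1/d}$. The class consists of affine hyperplanes over finite fields, and the labels are slightly biased towards one hidden hyperplane. The proof (Appendix A.5) reduces learning to the following testing bound (proof in Appendix A.4).

**Proposition 4.4.** *There are absolute constants $c_0>0$ and $T_0$ such that the following holds. Let $\mu$ be a distribution on a finite set $\mathcal X$, let $|\Theta|=M$, and let $0<\delta\le1$. Suppose the functions $f_\theta:\mathcal X\to[-\delta,1]$, $\theta\in\Theta$, satisfy*
$$
\mathbb E_{x\sim\mu}\Big(\sum_\theta a_\theta f_\theta(x)\Big)^2\le\delta\sum_\theta a_\theta^2\qquad\text{for all }a\in\mathbb R^\Theta. \tag{3}
$$
*Let $\mathcal P_0=\mu\times\mathrm{Unif}\{\pm1\}$, and let $\mathcal P_\theta$ have density $1+\gamma yf_\theta(x)$ with respect to $\mathcal P_0$. Consider a deterministic one-pass algorithm that reads $N$ samples and has at most $2^B$ states at each time. Let $Q_0$ and $Q_\theta$ be the laws of its final state under $\mathcal P_0$ and $\mathcal P_\theta$.*

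*Let $T\ge\max\{T_0,N,M,|\mathcal X|,B\}$ and $\Lambda=\lceil\log_2T\rceil+1$. If $B\ge\Lambda$ and*
$$
0<\gamma\le c_0\Lambda^{-4},\qquad \gamma^2\delta B\max\{1,N/M\}\le c_0\Lambda^{-4}, \tag{4}
$$
*then $\frac1M\sum_\theta\mathrm{TV}(Q_\theta,Q_0)\le\frac14$.*

Informally, the two terms of the maximum correspond to the two kinds of samples. About $1/(\gamma^2\delta)$ historical samples identify the hidden hyperplane. With fresh samples, $B$ counters can test about $BN\gamma^2\delta$ of the $M$ candidates. The proposition says that when both methods fail by a polylogarithmic margin, every method fails.

### 4.5 Main Result

Combining the three theorems gives our main result (proof in Appendix A.6).

**Theorem 4.5.** *For every $d\ge2$ and $S\ge N^{1/d}$,*
$$
\epsilon_d^*(N,S)=\tilde\Theta\big(N_{\rm eff}^{-1/2}\big),\qquad N_{\rm eff}=\min\{N,\ SN^{1/d}\}.
$$
*Moreover, memory $C_dN^{1-1/d}\log^6N$ suffices to learn every class of VC dimension at most $d$ properly with excess risk $C\sqrt{d/N}$. Every learner for $\mathcal G_d$ with worst-case excess risk $\tilde O(N^{-1/2})$ needs memory $\tilde\Omega(N^{1-1/d})$.*

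## 5 Case Study

Some devices cannot hold $N^{1/d}$ samples but know the distribution of the features, for instance because the measurement design is fixed. The tree can then be built in advance, and the learner can work with fresh samples alone. We call this strategy `Fresh`. Let $\epsilon^{\circ}_d(N,S)$ be the minimax excess risk when the learner is given the distribution of $x$.

**Corollary 5.1** (proof in Appendix B)**.** *For every $d\ge2$ and $S\ge C_d\log^6N$,*
$$
\epsilon^{\circ}_d(N,S)=\tilde\Theta\big(N_{\rm eff}^{-1/2}\big),\qquad N_{\rm eff}=\min\Big\{N,\ \max\big\{SN^{1/d},\ (SN)^{2/(d+1)}\big\}\Big\}.
$$

Table 1 compares the available strategies. Below $S=N^{1/d}$, `Fresh` is optimal. Above this threshold Algorithm 1 is optimal, and knowing the distribution of the features saves at most logarithmic factors.

*Table 1: Guarantees up to logarithmic factors. Effective sample sizes are capped at $N$.*

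| Strategy | Effective sample size | Memory for the rate $N^{-1/2}$ |
|---|---|---|
| Minimize the risk on the first $S$ samples | $S$ | $N$ |
| Minimize the risk on a streaming $\epsilon$-approximation | $S^{1+1/d}$ | $N^{1-1/(d+1)}$ |
| `Fresh` (known feature distribution) | $(SN)^{2/(d+1)}$ | $N^{(d-1)/2}$ |
| Algorithm 1, for $S\ge N^{1/d}$ | $SN^{1/d}$ | $N^{1-1/d}$ |

## 6 Conclusion

We showed that one-pass agnostic learning at the optimal rate requires memory $N^{1-1/d}$, up to logarithmic factors. This memory is attained by giving historical and fresh samples different roles at different scales.

Our results are information-theoretic, and we did not optimize running time or logarithmic factors. When the feature distribution is unknown and $S<N^{1/d}$, Theorem 4.3 still applies, but we have no matching upper bound. Can a learner explore the tree without enough stored samples to define it? How does the trade-off change with several passes, and what is the exponent for halfspaces?

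## A Proofs

### A.1 Properties

We use three standard results.

**(P1) Packing** (Haussler, 1995). Fix any distribution on $\mathcal X$ and $0<\delta\le1$. A subset of $\mathcal H$ whose members pairwise disagree with probability more than $\delta$ has at most $e(d+1)(2e/\delta)^d$ elements.

**(P2) Relative deviations** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Let $\mathcal A$ be a class of events with growth function $\Pi$, and let $\hat{\mathcal P}$ be the empirical distribution of $m$ samples. Put $b=\log(8N\,\Pi(2m))/m$. With probability at least $1-1/N$, every $A\in\mathcal A$ satisfies $|\mathcal P(A)-\hat{\mathcal P}(A)|\le2\sqrt{b\max\{\mathcal P(A),\hat{\mathcal P}(A)\}}$, and hence
$$
|\mathcal P(A)-\hat{\mathcal P}(A)|\le C\Big(\sqrt{b\,\hat{\mathcal P}(A)}+b\Big).
$$

**(P3) Bernstein's inequality** (see Boucheron et al., 2013, Chapter 2). Let $\bar Z$ be the average of $k$ independent centered variables, each bounded in absolute value by $4$ and with variance at most $\sigma^2$. Then
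$$
\mathbb P(|\bar Z|>a)\le2\exp\Big(-\frac{ka^2}{2\sigma^2+8a/3}\Big).
$$
For any $p$ such averages, however dependent, $\mathbb E\max|\bar Z|\le C\big(\sqrt{\sigma^2\log(2p)/k}+\log(2p)/k\big)$.

### A.2 Proof of Theorem 4.1

Since $K\ge N^{1/d}$, we have
$$
K^{-1}\le n^{-1/2},\qquad K^{-1}\le2\cdot2^{-J},\qquad 2^J\le2\sqrt n. \tag{5}
$$

Apply (P2) to the events $A(h,h')=\{(x,y):h(x)\ne y,\ h'(x)=y\}$. Sauer's lemma gives $\Pi(2m)\le(2m+1)^{2d}$, so $b\le C/K$. Let $G$ be the event in (P2), which depends only on the historical samples.

The probabilities of $A(h,h')$ and $A(h',h)$ have sum $\rho(h,h')\triangleq\mathcal P(h\ne h')$ and difference $\mathcal L(h)-\mathcal L(h')$. The same relations hold for their empirical versions.

**Bound $\epsilon_{\rm hist}$.** Every $h$ satisfies $\hat\rho(h,h_J)\le2^{-J}\le N^{-1/d}$. On $G$, it follows that
$$
\epsilon_{\rm hist}\le C\Big(\sqrt{N^{-1/d}/K}+1/K\Big)\le C/\sqrt n .
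$$

**Bound $\epsilon_{\rm fresh}$.** On $G$, (P2) and (5) give $\rho(h_j,h_{j-1})\le C2^{-j}$ for all $h$ and $j\le J$. Condition on historical samples for which $G$ holds. The tree and the blocks are then fixed, and the fresh samples are still i.i.d.

At level $j$ there are at most $|\mathcal H_j|$ distinct estimates $\hat\Delta_j(h)$. Each averages $m_j$ independent variables in $[-1,1]$ with second moment at most $C2^{-j}$. By (P1), $\log(2|\mathcal H_j|)\le Cdj$. By (P3), the conditional expectation of $e_j$ is at most
$$
C\Big(\sqrt{\frac{2^{-j}dj}{m_j}}+\frac{dj}{m_j}\Big)\le C\Big(\sqrt{\frac d{nj^3}}+\frac{d\,2^j}{nj^3}\Big).
$$
The first terms sum to at most $C\sqrt{d/n}$. The second terms sum to at most $Cd2^J/(nJ^3)$. This is at most $C/\sqrt n$, by (5) and because $J^3\ge d$ for large $N$.

Outside $G$, which has probability at most $1/N$, the excess risk is at most $1$. Since $n\le N$, inserting these bounds in (2) proves the theorem. ∎

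### A.3 Proof of Theorem 4.2

**Number of threads.** By (P1), $d\ge2$, and $2^J\le n$, the total cost of the nodes is
$$
\sum_{j=1}^J|\mathcal H_j|\,m_j\le C_d\sum_{j=1}^J2^{jd}\big(nj^42^{-j}+1\big)\le C_d\,nJ^42^{J(d-1)}. \tag{6}
$$
This is at most $C_dKNJ^4$. Every segment but the last has cost more than $N/4$, so the number of threads is $R\le C_dKJ^4$.

The tree, the segments, and the position of each thread are functions of the historical samples and the time. They need no further storage.

**Recursion.** For a non-root node $u$, let $\hat\Delta_u$ be the rounded estimate computed on its block. For $u$ at level $J$, let $V(u)$ be the minimum of the rounded $\hat\Delta_{J+1}(h)$ over the hypotheses assigned to $u$. This value, and a hypothesis attaining it, can be computed from the historical samples. For the other nodes, put
$$
V(u)=\min_{u'\text{ child of }u}\big(\hat\Delta_{u'}+V(u')\big).
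$$
Empty minima equal $+\infty$. Then $V(\text{root})=\min_h\hat{\mathcal L}(h)$. With every minimum we record the index of a level-$J$ node attaining it. The index recorded at the root determines $\hat h$.

**Registers.** The subtree of a non-root node occupies an interval of the post-order list, ending at that node. Call a node *split* if it is the root or if its interval meets two segments. Each boundary between segments lies inside at most one such interval per level, so there are at most $RJ$ split nodes. Ancestors of split nodes are split.

Each thread uses one accumulator for its current block. A node's register holds the minimum of the values received so far from its children. When a thread finishes the block of a node $u$, it acts as follows.

- If $u$ is not split, the same thread has already processed all its descendants, so $V(u)$ is known. The thread passes $\hat\Delta_u+V(u)$ to the register of the parent and frees the register of $u$.
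- If $u$ is split, the thread keeps $\hat\Delta_u$ and the register of $u$.

When the stream ends, the retained values suffice to complete the recursion on the split nodes.

The register of a non-split node is in use only while its thread is working inside that node's subtree. There are therefore at most $J$ such registers per thread. In total we store $O(RJ)$ numbers and indices, each of at most $C_d\log N$ bits. This gives $C_dK\log^6N$ bits. ∎

### A.4 Proof of Proposition 4.4

Unless stated otherwise, probabilities and expectations in this subsection refer to a stream drawn from $\mathcal P_0$. Let $v_t$ be the state after $t$ samples. Put
$$
\eta=1/\Lambda,\qquad\beta=\gamma^2\delta B .
$$
We take $c_0\le1/2$, so that $\gamma\le1/2$.

**Capped likelihood ratios.** Let $\nu(t)$ be the number of ones in the binary expansion of $t$. For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. The caps $\phi_t=1+\eta\,\nu(t)$ satisfy $1\le\phi_t\le2$ for $0\le t\le N$, and $\phi_t=\phi_{t^-}+\eta$.

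Set $r_0(\theta)=1$, and for $t\ge1$ define the following functions of $v_t$:
$$
\begin{aligned}
\tilde r_t(\theta)&=\mathbb E\big[r_{t-1}(\theta)\,(1+\gamma y_tf_\theta(x_t))\mid v_t\big],\\
r_t(\theta)&=\min\{\tilde r_t(\theta),\phi_t\},\\
\kappa_t(\theta)&=\tilde r_t(\theta)-r_t(\theta).
\end{aligned}
$$
Then $0\le r_t\le2$ and $0\le\kappa_t\le2$. The new sample is independent of $v_{t-1}$ under both distributions, and it has likelihood ratio $1+\gamma y_tf_\theta(x_t)$. By induction on $t$, writing $r_t(\theta;v)$ for the value at $v_t=v$,
$$
\mathbb P_\theta(v_t=v)\ \ge\ r_t(\theta;v)\,\mathbb P(v_t=v). \tag{7}
$$

For $0\le s<t\le N$, define
$$
W_{s,t}(\theta)=\gamma\sum_{i=s+1}^ty_i\,r_{i-1}(\theta)\,f_\theta(x_i).
$$

**Lemma A.1.** *For $0\le s<t\le N$,*
$$
\tilde r_t(\theta)=\mathbb E\Big[r_s(\theta)+W_{s,t}(\theta)-\sum_{s<i<t}\kappa_i(\theta)\ \Big|\ v_t\Big].
$$

*Proof.* For $i\le t$, the state $v_t$ is a function of $v_i$ and of samples independent of $z_1,\dots,z_i$. Hence $\mathbb E[F\mid v_t]=\mathbb E[\mathbb E[F\mid v_i]\mid v_t]$ for every function $F$ of $z_1,\dots,z_i$. It follows that
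$$
\mathbb E[r_i(\theta)+\kappa_i(\theta)\mid v_t]=\mathbb E[r_{i-1}(\theta)+\gamma y_ir_{i-1}(\theta)f_\theta(x_i)\mid v_t].
$$
Sum over $s<i\le t$. ∎

We next show that a state can make the conditional expectation of $W_{s,t}(\theta)$ large for only a few $\theta$. For a nonempty set or tuple $A$ of elements of $\Theta$, let
$$
\xi_i^A(x)=\frac1{|A|}\sum_{\theta\in A}r_{i-1}(\theta)f_\theta(x).
$$
For fixed $A$, this function is determined by $v_{i-1}$, and $|\xi_i^A|\le2$. When $A$ is a set, (3) gives
$$
\mathbb E_{x\sim\mu}\,\xi_i^A(x)^2\le4\delta/|A|. \tag{8}
$$

**Lemma A.2.** *Fix $s<t$ and let $w=t-s$. With probability at least $1-T^{-3}$, for all nonempty $A\subseteq\Theta$ and all $\tau\in\{1,\frac12,\frac14,\dots\}$,*
$$
\#\big\{i\in(s,t]:|\xi_i^A(x_i)|>\tau\big\}\le\frac{72\,w\delta}{|A|\tau^2}+C\Lambda^2\Big(\frac\delta{\tau^2}+\frac1\tau\Big).
$$

*Proof.* Let $k=k(\tau)=\lceil2048\,\Lambda(\delta/\tau^2+1/\tau)\rceil$.

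*Step 1: all short tuples.* Fix $U\in\Theta^k$. Let $Y_i=\mathbb 1\{|\xi_i^U(x_i)|>\tau/2\}$, whose conditional mean given the past is $p_i=\mu(|\xi_i^U|>\tau/2)$. The conditional mean of $e^{Y_i}$ is at most $e^{2p_i}$. By Markov's inequality,
$$
\sum_{i=s+1}^tY_i\le2\sum_{i=s+1}^tp_i+2k\log T \tag{9}
$$
except with probability $T^{-2k}$. There are at most $T^k$ tuples, and $\sum_\tau T^{-k(\tau)}\le T^{-3}$. So with probability at least $1-T^{-3}$, (9) holds for all $\tau$ and all $U\in\Theta^{k(\tau)}$. Fix a stream with this property.

*Step 2: replacing a set by a tuple.* Fix $A$ and $\tau$, and draw the $k$ entries of $U$ independently and uniformly from $A$. For a given pair $(i,x)$, the number $\xi_i^U(x)$ averages $k$ copies of a variable $Z\in[-2\delta,2]$ with mean $\xi=\xi_i^A(x)$. Since $Z^2\le2|Z|\le2Z+8\delta$, its variance is at most $2|\xi|+8\delta$.

Apply (P3) with $a=(|\xi|+\tau)/8$. The denominator in the exponent is at most $35a+16\delta$. As $a\ge\tau/8$, the probability that $|\xi_i^U(x)-\xi|>a$ is at most
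$$
2\exp\Big(-\frac{k}{280/\tau+1024\,\delta/\tau^2}\Big)\le2e^{-2\Lambda}<T^{-2}.
$$
There are at most $T^2$ pairs $(i,x)$. Hence some tuple $U$ satisfies
$$
|\xi_i^U(x)-\xi_i^A(x)|\le\big(|\xi_i^A(x)|+\tau\big)/8\qquad\text{for all }i\in(s,t]\text{ and }x\in\mathcal X .
$$

For this tuple, $|\xi_i^A(x)|>\tau$ implies $|\xi_i^U(x)|>\tau/2$, so the count in the lemma is at most $\sum_iY_i$. Conversely, $|\xi_i^U(x)|>\tau/2$ implies $|\xi_i^A(x)|>\tau/3$, so (8) gives $p_i\le36\delta/(|A|\tau^2)$. The tuple depends on the stream, but (9) holds for all tuples simultaneously. The lemma follows. ∎

For each sign, define the set
$$
A^{\pm}_{s,t}(v)=\big\{\theta:\ \pm\mathbb E[W_{s,t}(\theta)\mid v_t=v]>\eta\big\}.
$$

**Lemma A.3.** *If $c_0$ is small enough, then for both signs and all $s<t$,*
$$
\mathbb E\,|A^\pm_{s,t}(v_t)|\le C\big(\Lambda^2\beta+\Lambda T^{-2}\big)(t-s).
$$

*Proof.* We treat the sign $+$; the other case is identical. Let $w=t-s$, and let $\tau_0$ be the integer power of two with
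$$
\frac{\eta}{32\gamma B}<\tau_0\le\frac\eta{16\gamma B}.
$$
As $v$ varies, $A^+_{s,t}(v)$ ranges over at most $2^B$ deterministic sets. For a nonempty set $A$ among them, write
$$
\frac1{|A|}\sum_{\theta\in A}W_{s,t}(\theta)=\gamma\sum_{i=s+1}^ty_i\,\xi_i^A(x_i)=\gamma(\Sigma_1+\Sigma_2),
$$
where $\Sigma_1$ collects the terms with $|\xi_i^A(x_i)|\le\tau_0$ and $\Sigma_2$ collects the others.

**Bound $\Sigma_1$.** The terms of $\Sigma_1/\tau_0$ lie in $[-1,1]$. They are martingale differences, because $y_i$ is a uniform sign independent of $x_i$ and of the past. Using (8) and $e^u\le1+u+u^2$ on $[-1,1]$, we get
$$
\mathbb E\,e^{\Sigma_1/\tau_0}\le\exp\Big(\frac{4w\delta}{|A|\tau_0^2}\Big).
$$
By Markov's inequality and a union bound, all the sets under consideration satisfy
$$
\Sigma_1\le4B\tau_0+\frac{4w\delta}{|A|\tau_0}
$$
except with probability $2^Be^{-4B}\le T^{-3}$.

**Bound $\Sigma_2$.** Group the terms according to the interval $(\tau,2\tau]$ containing $|\xi_i^A(x_i)|$, where $\tau$ runs over the powers of two in $[\tau_0,1]$. There are no such terms if $\tau_0\ge2$. There are at most $C\Lambda$ groups, since $1/\tau_0\le32T\Lambda$. On the event of Lemma A.2,
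$$
|\Sigma_2|\le C\Big(\frac{w\delta}{|A|\tau_0}+\frac{\Lambda^2\delta}{\tau_0}+\Lambda^3\Big).
$$

**Combine the bounds.** We have $4\gamma B\tau_0\le\eta/4$ and $\gamma\delta/\tau_0\le32\Lambda\beta$. With probability at least $1-2T^{-3}$, all the sets under consideration therefore satisfy
$$
\sum_{\theta\in A}W_{s,t}(\theta)\le|A|\Big(\frac\eta4+C\Lambda^3(\beta+\gamma)\Big)+C\Lambda\beta w\le\frac\eta2|A|+C\Lambda\beta w.
$$
The last step uses (4) with $c_0$ small. The final inequality also holds for the empty set. On the exceptional event, the left side is at most $Tw$, because $|W_{s,t}(\theta)|\le w$.

Now take $A=A^+_{s,t}(v_t)$. This set is a function of $v_t$, so its definition gives the first inequality in
$$
\eta\,\mathbb E|A|\le\mathbb E\sum_{\theta\in A}W_{s,t}(\theta)\le\frac\eta2\,\mathbb E|A|+C\Lambda\beta w+2wT^{-2}.
$$
Rearranging proves the lemma. ∎

**End of the proof of Proposition 4.4.** Lemma A.1 with $s=t^-$ gives
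$$
\tilde r_t(\theta)\le\phi_{t^-}+\mathbb E[W_{t^-,t}(\theta)\mid v_t].
$$
Since $\phi_t=\phi_{t^-}+\eta$, it follows that
$$
\kappa_t(\theta)\le2\cdot\mathbb 1\{\theta\in A^+_{t^-,t}(v_t)\}. \tag{10}
$$

Lemma A.1 with $s=0$ and $t=N$ gives
$$
1-r_N(\theta)=-\mathbb E[W_{0,N}(\theta)\mid v_N]+\mathbb E\Big[\sum_{t=1}^N\kappa_t(\theta)\ \Big|\ v_N\Big].
$$
The left side is at most $1$. The first term on the right is at most $\eta$ unless $\theta\in A^-_{0,N}(v_N)$. By (7),
$$
\mathrm{TV}(Q_\theta,Q_0)\le\mathbb E\,(1-r_N(\theta))^+\le\eta+\mathbb P\big(\theta\in A^-_{0,N}(v_N)\big)+\sum_{t=1}^N\mathbb E\,\kappa_t(\theta).
$$

At most $N/2^j$ times $t\le N$ have $t-t^-=2^j$, so $\sum_{t\le N}(t-t^-)\le\Lambda N$. Averaging over $\theta$ and using (10), Lemma A.3, and (4), we obtain
$$
\frac1M\sum_\theta\mathrm{TV}(Q_\theta,Q_0)\le\eta+C\big(\Lambda^2\beta+\Lambda T^{-2}\big)\frac{\Lambda N}M\le\frac C\Lambda+\frac{C\Lambda^2}T .
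$$
This is at most $1/4$ when $T_0$ is large enough. ∎

### A.5 Proof of Theorem 4.3

**The class.** For $q\in\{2,4,8,\dots\}$, let $\mathcal X_q=\Theta_q=\mathbb F_q^{d-1}\times\mathbb F_q$. To $\theta=(\alpha,\alpha_0)\in\Theta_q$ associate the affine hyperplane
$$
E_\theta=\{(u,u_0)\in\mathcal X_q:\ u_0=\langle\alpha,u\rangle+\alpha_0\}.
$$
The domain is the disjoint union of the sets $\mathcal X_q$. The class $\mathcal G_d$ consists of the classifiers $h_\theta$ equal to $+1$ on $E_\theta$ and $-1$ elsewhere.

Suppose that $d+1$ points were shattered. They would lie in a common $E_\theta$, which has dimension $d-1$, so one of them would be in the affine hull of the others. No hyperplane contains those others and excludes that point. Hence the VC dimension is at most $d$.

**The distributions.** Fix $q$. Let $\mu$ be uniform on $\mathcal X_q$, and put $\delta=1/q$, $M=q^d$, and $f_\theta=\mathbb 1_{E_\theta}-\delta$.

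Each $E_\theta$ has measure $\delta$. Distinct hyperplanes with the same slope $\alpha$ are disjoint, and hyperplanes with different slopes intersect in measure $\delta^2$. The Gram matrix of the $f_\theta$ is thus block diagonal, with blocks $\delta I-\delta^2\mathbf 1\mathbf 1^\top$. This proves (3). Each point lies in exactly one hyperplane of each slope, so $\sum_\theta f_\theta(x)=0$ for all $x\in\mathcal X_q$.

Under $\mathcal P_\theta$, a classifier $g$ has risk $\frac12-D_\theta(g)$, where $D_\theta(g)=\frac\gamma2\mathbb E_\mu[gf_\theta]$. With $D=\gamma\delta(1-\delta)$, we have
$$
|D_\theta(g)|\le D=D_\theta(h_\theta),\qquad\sum_\theta D_\theta(g)=0. \tag{11}
$$

**The parameters.** Let $q$ be the smallest power of two that is at least $\min\{N^{1/d},(SN)^{1/(d+1)}\}$. Then $M\le2^dN$. Set
$$
T=N^2,\qquad B=\Lambda S,\qquad\gamma=c_0\Lambda^{-4}\min\{1,(\delta S)^{-1/2}\}.
$$
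For large $N$ we have $T\ge\max\{T_0,2M+3,B\}$. A cell holds one of $2M$ samples, one of two bits, or nothing. The learner thus has at most $(2M+3)^S\le2^B$ states.

If $S\ge N^{1/d}$, then $M\ge N$ and $\gamma^2\delta B\le c_0^2\Lambda^{-7}$, so (4) holds. Here $\delta\ge N^{-1/d}/2$ and $\delta S\ge1/2$, which gives
$$
\gamma\delta\ge c\Lambda^{-4}(SN^{1/d})^{-1/2}.
$$

If $S<N^{1/d}$, then $q^{d+1}\ge SN\ge S^{d+1}$. Hence $\delta S\max\{1,N/M\}=\max\{S/q,\ SN/q^{d+1}\}\le1$, and (4) holds again. Here
$$
\gamma\delta\ge c\Lambda^{-4}(SN)^{-1/(d+1)}.
$$

**The reduction.** Fix the learner's seed, so that $\hat h$ is a function of the final state. By the first part of (11),
$$
\mathbb E_\theta D_\theta(\hat h)\le\mathbb E_0D_\theta(\hat h)+2D\,\mathrm{TV}(Q_\theta,Q_0).
$$
Average over $\theta$. The first term vanishes by the second part of (11), and the second term is at most $D/2$ by Proposition 4.4. The average excess risk is therefore at least $D/2\ge\gamma\delta/4$. This bound is preserved by averaging over the seed, so it holds for some $\theta$. All the distributions $\mathcal P_\theta$ have the same marginal $\mu$, so revealing it does not affect the argument. ∎

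### A.6 Proof of Theorem 4.5

**Lower bound.** For $N^{1/d}\le S\le N^{1-1/d}$, apply Theorem 4.3. For larger $S$, use the classical bound $c/\sqrt N$, which holds without memory constraints (Devroye et al., 1996, Chapter 14). It already holds for a single known point $x$ whose label has bias $\pm c/\sqrt N$.

**Upper bound.** Let $F=C_d\log^6N$ be such that Algorithm 1 uses at most $FK$ cells. Run it on the first $N'=\lfloor N/F^d\rfloor$ samples, with
$$
K=\min\{S/F,\ (N')^{1-1/d}\}.
$$
This choice is admissible, because $S/F\ge(N')^{1/d}$ and $d\ge2$. The memory is at most $S$, and $K(N')^{1/d}=\tilde\Omega(\min\{N,SN^{1/d}\})$. Theorem 4.1 gives the claim.

**Memory for the optimal rate.** Sufficiency follows from Theorems 4.1 and 4.2 with $K=N^{1-1/d}$. Conversely, suppose the excess risk on $\mathcal G_d$ is $\tilde O(N^{-1/2})$ and $S\le N$. Theorem 4.3 forces either $S=\tilde\Omega(N^{1-1/d})$ or $S=\tilde\Omega(N^{(d-1)/2})$. Since $d\ge2$, the second bound implies the first. ∎

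## B Case Study

**Proof of Corollary 5.1.** The lower bounds used in Appendix A.6, and Theorem 4.3 for smaller $S$, all hold with a known marginal. For $S\ge N^{1/d}$, the upper bound follows from Theorem 4.5. It remains to analyze `Fresh`.

Let $K\ge1$ be such that $n=(KN)^{2/(d+1)}\le N$, and put $J=\lceil\frac12\log_2n\rceil$. Run Algorithm 1 with these values of $n$ and $J$ and no historical samples. Build the tree with the true distance $\rho$, and set $\hat\Delta_{J+1}=0$.

Then $\epsilon_{\rm hist}\le\sup_h\rho(h,h_J)\le2^{-J}\le n^{-1/2}$. The bound on $\epsilon_{\rm fresh}$ in Appendix A.2 used only (P1), $\rho(h_j,h_{j-1})\le C2^{-j}$, $2^J\le2\sqrt n$, and $J^3\ge d$. All of these still hold, so the expected excess risk is at most $C\sqrt{d/n}$.

By (6), the total cost of the nodes is at most $C_d\,n^{(d+1)/2}J^4=C_dKNJ^4$. The implementation in Appendix A.3 therefore uses at most $C_dK\log^6N$ bits. For $C_d\log^6N\le S<N^{1/d}$, take $K=S/(C_d\log^6N)$. Then $n\le N^{2/d}\le N$ and $n=\tilde\Omega((SN)^{2/(d+1)})$, as required. ∎
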